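# Guidance Cascades across Scales: The Limits of Terminal Fitting without Commuting Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [1] repairs classifier-free guidance (CFG) by changing one coefficient of the DDIM step, and proves a residual bound that holds on every mesh and at every terminal noise level $\sigma_{\min}$. The analysis assumes a Gaussian class and marginal whose covariances commute and satisfy $C_c\preceq C_u$. We show how far these assumptions can be weakened. Without commutation, guidance can pass an amplified signal from each spectral scale to the next.

At guidance weight $w$, the exact flow has a dimension-free residual bound if $C_c\preceq(1+1/w)C_u$. Under $C_c\preceq(1+1/w)^2C_u$, its worst-case residual already grows like a power of $1/\sigma_{\min}$, in dimension $O(\log(1/\sigma_{\min}))$. Commuting pairs have no such transition. We also find the exact worst-case growth rate of the flow as $w\to\infty$.

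For non-commuting pairs with $C_c\preceq C_u$, the fitted step is residual-stable on meshes whose step sizes are bounded and have bounded variation. For $w\ge8$, however, no consistent choice of the coefficient is stable on all meshes. At large $w$, a fixed number of extra stages does not remove this barrier.

## 1 Introduction

CFG [2] samples with the extrapolated denoiser $(1+w)D_c-wD_u$. For a Gaussian class and marginal with a common eigenbasis, the dynamics splits into scalar equations. Zhang [1] uses this splitting to explain why guided DDIM can have a residual that diverges as $\sigma_{\min}\to0$. Replacing the coefficient $w(r-1)$ by $r^{1+w}-r$, where $r$ is the ratio of successive noise levels, removes the divergence. On a discriminative coordinate, the resulting *fitted step* amplifies the residual by at most $1+w$ on any mesh [1, Proposition 4].

In that model the exact flow has a terminal instability only if the marginal collapses in a direction where the class does not [1, Appendix B]. Both conclusions are obtained one coordinate at a time. *Which of them hold when the coordinates interact?*

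**A frozen coordinate pushes the next one.** A sampler resolves high-variance coordinates first. Suppose that two successive coordinates are independent in the class but correlated in the marginal. Once the first has frozen, it shifts the marginal's prediction for the second, and guidance pushes the second in the opposite direction. In units of class standard deviations, a correlation of size $\rho$ transmits about $w\rho$ times the first coordinate. Correlations just above $1/w$ therefore produce geometric growth along the spectrum. We call this a *cascade*.

**The solver can start a cascade too.** The ordering $C_c\preceq C_u$ prevents cascades in the exact flow. But a stable explicit solver must weaken guidance on its long steps. Short steps can then build up a displacement that the following long steps fail to remove, and repeating the pattern restores the geometric growth.

**Contributions.**

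- **A comparison barrier.** The factor $\kappa$ in $C_c\preceq\kappa C_u$ can be raised to $1+1/w$, but not to $(1+1/w)^2$. The counterexample exists for every class covariance without large spectral gaps (Theorem 1).
- **An exact rate.** We compute the worst-case large-$w$ growth rate for every dimension, noise range and $\kappa$ (Theorem 2).
- **A certificate for the fitted step.** On all ordered Gaussian pairs, its amplification is at most exponential in the total variation of the step size, with no dependence on dimension or $\sigma_{\min}$ (Theorem 3).
- **A variable-step barrier.** The exponential dependence is necessary. Another coefficient cannot restore stability on all meshes, and at large $w$ neither can extra stages (Theorem 4).

Section 6 states the limits of these results. All proofs are in Appendix A.

## 2 The guided flow and its cascade

**The model problem.** Let the class be $\mathcal N(0,C_c)$ and the marginal $\mathcal N(0,C_u)$ in $\mathbb R^d$. Let $w>0$ and $\Lambda=\log(\sigma_{\max}/\sigma_{\min})$, and put

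$$A=\sigma^2(C_c+\sigma^2I)^{-1},\qquad B=\sigma^2(C_u+\sigma^2I)^{-1},\qquad M=(1+w)A-wB.$$

The residuals are $\eta_c=Ax/\sigma$ and $\eta_u=Bx/\sigma$, and $\gamma=\eta_c-\eta_u$. The guided flow runs from $\sigma_{\max}$ down to $\sigma_{\min}$:

$$\frac{dx}{d\sigma}=\eta_w:=\eta_c+w\gamma=\frac{Mx}{\sigma}.\tag{1}$$

**Hypothesis 1 ($\kappa$-comparable pair).** For a given $\kappa\ge1$, we have $C_c\preceq\kappa C_u$ and $\sigma_{\max}^2\ge2(1+w)\|C_c\|$.

The second condition says that sampling starts above the scale of the class. It implies

$$\tfrac12I\preceq M(\sigma_{\max})\preceq(1+w)I.\tag{2}$$

We use the residual-amplification certificate of [1], maximized over the starting point:

$$\mathrm{Amp}=\sup_{x_0\ne0}\ \max_\sigma\frac{|\eta_w(x(\sigma),\sigma)|}{|\eta_w(x_0,\sigma_{\max})|}.$$

For a solver, the maximum is over mesh points. The *one-coefficient steps* from $\sigma$ to $r\sigma$ considered in [1, Lemma 2] can be written

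$$x'=x-(1-r)Ax-r\,\theta(r)\,(A-B)x.\tag{3}$$

Such a step is *consistent* if $\theta(r)/(1-r)\to w$ as $r\to1$. Guided DDIM has $\theta=w(1-r)/r$, and the fitted step has $\theta=1-r^w$.

The following baseline is a consequence of the scalar formulas in [1].

**Proposition 1 (commuting pairs).** *Assume Hypothesis 1 and $[C_c,C_u]=0$. The exact flow has $\mathrm{Amp}\le2(1+w)\kappa^{1+w/2}$. If $\kappa=1$, the fitted step has $\mathrm{Amp}\le2(1+w)$ on every mesh.*

Our construction also applies to solvers with several stages.

**Definition 1 (explicit step).** An *explicit step of depth $p$* is a map $x'=Gx$, where $G$ is a noncommutative polynomial of degree at most $p$ in $A(c_i\sigma)$ and $B(c_i\sigma)$, $1\le i\le p$. The coefficients and the numbers $c_i>0$ depend only on $(r,w)$. We require $G=I$ when all these matrices vanish, and $G=rI$ when all equal $I$.

This includes (3) and the usual explicit Runge–Kutta methods in the variable $\sigma$.

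**The cell problem.** One stage of the cascade is a scalar problem with class $\mathcal N(0,1)$ and marginal $\mathcal N(-m,s^2)$. The shift $m$ is supplied by the previous stage. At noise level $u$, the matrices $A,B$ act on the pair $(m,X)$ as

$$\begin{pmatrix}0&0\\0&a\end{pmatrix},\quad\begin{pmatrix}0&0\\b&b\end{pmatrix},\qquad a=\frac{u^2}{1+u^2},\quad b=\frac{u^2}{s^2+u^2}.\tag{4}$$

The flow is $u\,dX/du=(1+w)aX-wb(X+m)$. Its solutions are $X=m\chi+\mathrm{const}\cdot\Phi$, where

$$\Phi(u)=\frac{(1+u^2)^{(1+w)/2}}{(s^2+u^2)^{w/2}},\qquad \chi(u)=w\,\Phi(u)\int_u^\infty\frac{t\,dt}{(s^2+t^2)\Phi(t)}.\tag{5}$$

As $u\to\infty$, we have $\Phi(u)\sim u$ and $\chi(u)\to w$.

A *cycle* follows this flow from $u=\infty$ to $u=0$, except that it may cross one compact subinterval of $(0,\infty)$ by finitely many explicit steps. Run a cycle with $m=1$ and with $X=\chi$ at large $u$. Its *gain* at coupling $\rho>0$ is $\Gamma=\rho X(0)$.

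Call $C_c$ *$K$-dense* if $\sigma_{\max}^2\ge2(1+w)\|C_c\|$ and every interval $[\sigma/K,\sigma]\subset[\sigma_{\min},\sigma_{\max}]$ contains the square root of an eigenvalue of $C_c$. Power-law spectra that reach $\sigma_{\min}^2$ are examples. With $K=\sqrt{2(1+w)}$, the eigenvalues $\sigma_{\max}^2K^{-2i}$, $i\ge1$, give an example in dimension $\lceil\Lambda/\log K\rceil$.

**Lemma 1 (cascade).** *Fix $w>0$, $K>1$, $s>1$, $\rho>0$ and a cycle with $|\Gamma|>1$. There are $c,\nu>0$ with the following property. For every noise range and every $K$-dense $C_c$, there is a $C_u$ with*

$$C_c\preceq\max\Big\{1,\frac{(1+\rho)^2}{s^2}\Big\}C_u,\qquad\text{and}\quad C_u\preceq\frac{s^2}{(1-\rho)^2}C_c\ \text{ if }\rho<1,\tag{6}$$

*on which the exact flow, interrupted by $O(\Lambda)$ rescaled copies of the cycle's steps, has $\mathrm{Amp}\ge c\,e^{\nu\Lambda}$.*

The lemma reduces our residual lower bounds to computing one scalar gain.

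## 3 The comparison barrier

This section concerns the exact flow. Every convergent solver inherits its lower bounds on fine enough meshes.

**Theorem 1 (comparison barrier).** *Let $w>0$.*

*(a) Stability. Under Hypothesis 1 with $\kappa\le1+1/w$, we have $\mathrm{Amp}\le\sqrt{2(1+w)}$.*

*(b) Divergence. For each $K>1$ there are $c,\nu>0$, depending only on $(w,K)$, such that every $K$-dense $C_c$ admits a marginal with*

$$C_c\preceq(1+1/w)^2C_u\qquad\text{and}\qquad\mathrm{Amp}\ge c\,(\sigma_{\max}/\sigma_{\min})^\nu.$$

*If $w\ge2$, we can also require $C_u\preceq e^{3/w}C_c$.*

*(c) Dimension. Under Hypothesis 1, $\mathrm{Amp}\le e^{Cd}$ with $C=C(w,\kappa)$.*

Thus the worst case in dimension $d$, over all noise ranges, is bounded for $\kappa\le1+1/w$ and is $e^{\Theta(d)}$ for $\kappa\ge(1+1/w)^2$. This locates the critical value of $\log\kappa$ within a factor of two for every $w$. At large $w$, the class and marginal variances in (b) agree to a factor $1+O(1/w)$ in every direction.

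**Remark 1 (random starting points).** If the linear map from $x_0/\sigma_{\max}$ to a later residual has norm $R$, then a start $x_0\sim\mathcal N(0,\sigma_{\max}^2I)$ gives a residual of norm at least $tR$ with probability at least $1-t$. In dimension $O(\Lambda)$, the initial residual is typically $O(\sqrt\Lambda)$. The divergence therefore occurs for typical samples.

**Remark 2 (two balanced classes).** Any pair with $C_c\preceq2C_u$ is the class and total covariance of a balanced two-class population: give the other class covariance $2C_u-C_c$. Part (b) applies to the best linear denoisers of such populations once $w\ge1+\sqrt2$.

At large $w$ the state itself can grow, and the rate can be found exactly. Let $U_w$ be the solution operator of (1) from $\sigma_{\max}$ to $\sigma_{\min}$, and put

$$\Psi(t)=\log\frac{1+\sqrt\kappa\,e^t}{\sqrt\kappa+e^t}.$$

**Theorem 2 (exact growth rate).** *Fix $d$, $\kappa>1$ and a noise range. Every pair with $C_c\preceq\kappa C_u$ satisfies $\|U_w\|\le\exp\big(wd\,\Psi(\Lambda/d)\big)$ for all $w>0$. Moreover,*

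$$\lim_{w\to\infty}\frac1w\log\sup_{C_c\preceq\kappa C_u}\|U_w\|=d\,\Psi(\Lambda/d).$$

Commuting pairs obey the $d=1$ bound, which is less than $\kappa^{w/2}$. Without commutation, the bound tends to $\kappa^{wd/2}$ as $\Lambda\to\infty$. As $d\to\infty$, it tends to $(\sigma_{\max}/\sigma_{\min})^{w(\sqrt\kappa-1)/(\sqrt\kappa+1)}$. The proof approaches the rate by arbitrarily small rank-one perturbations of a commuting pair.

## 4 The fitted operator and the variable-step barrier

Now take $\kappa=1$, which is the model of [1] with commutation removed. The exact flow is stable by Theorem 1(a), so any divergence is caused by the solver.

For a mesh, let $h_n=\log(\sigma_n/\sigma_{n+1})$ and $\mathrm{TV}=\sum_n|h_{n+1}-h_n|$. A fitted step of length $h$ is a guided DDIM step at the reduced weight

$$v=\frac{r-r^{1+w}}{1-r}\in(0,w],\qquad r=e^{-h}.$$

**Theorem 3 (certificate without commutation).** *Assume Hypothesis 1 with $\kappa=1$. On a uniform mesh of step $h$, the fitted step has*

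$$\mathrm{Amp}\le(1+w)\sqrt{\frac{30\,e^h}{1+v}}.$$

*On any mesh with $h_n\le\bar h$, it has $\mathrm{Amp}\le Ce^{C\,\mathrm{TV}}$, where $C=C(w,\bar h)$.*

Monotone step sizes have $\mathrm{TV}\le\bar h$, so the theorem covers the power meshes of Karras et al. [3]. Some restriction on the mesh is unavoidable.

Call a solver *mesh-unstable at weight $w$* if there are $c,\nu>0$ with the following property. For every noise range, there are a mesh and a pair of dimension $O(1+\Lambda)$, satisfying Hypothesis 1 with $\kappa=1$, for which

$$\mathrm{Amp}\ge c\,(\sigma_{\max}/\sigma_{\min})^\nu.$$

**Theorem 4 (variable-step barrier).**

*(a) One coefficient. For every $w\ge8$, every consistent step (3) is mesh-unstable. For the fitted step, the meshes can be chosen with $h_n\le\bar h(w)$ and $\mathrm{TV}=O(1+\Lambda)$.*

*(b) Several stages. Consider explicit steps of a fixed depth $p$, defined for all $(r,w)$, with these properties:*

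1. *For each fixed pair and $w$, the solver converges to (1) as uniform meshes are refined.*
2. *On scalar pairs with $C_c\le C_u$, every step has $|G|\le1$.*
3. *When $C_c=C_u=1$, the factor $G$ is independent of $w$ and tends to $1$ as $\sigma\to0$, uniformly in $r$.*

*Then the solver is mesh-unstable for all sufficiently large $w$.*

Part (a) shows that the exponential dependence on $\mathrm{TV}$ in Theorem 3 is necessary. Its range includes $w=8$, the weight of the main experiments in [1]. The three conditions in (b) ask for convergence, absolute stability on the commuting model, and a fixed unguided solver that leaves resolved coordinates alone. The fitted step satisfies all three.

## 5 Related work

The fitted step, its certificate and the commuting model used here come from Zhang [1]. The closed-form Gaussian analyses of Li, Wang and Qu [4] and Ventura et al. [5] also use common principal components. Zilberstein et al. [6] report that $C_u-C_c$ is indefinite for the ImageNet class models they test, and that guidance expands directions in which the class is wider. This motivates allowing $\kappa>1$. We know of no earlier result on how such expansion compounds across scales, or on the mesh barrier.

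Several ingredients are established ideas. The term $w(1+w)|\gamma|^2$ in our energy identity is, up to time scaling, the weight in the Feynman–Kac corrector of Skreta et al. [7]; see also the density correction of Jiang and Ma [8]. Theorem 1(a) is a short consequence of that identity. The view of diffusion as coarse-to-fine autoregression appears in [9, 10], and exponential amplification by bidiagonal Toeplitz systems is classical [11]. The lower bound in Theorem 2 uses the standard adiabatic argument. The discrete energy in Theorem 3 is built in the manner of G-stability [12] and quadratic-constraint analyses [13].

## 6 Discussion and limitations

**What is proved.** For Gaussian pairs in arbitrary dimension, the class-subset hypothesis tolerates a relative error of order $1/w$ at large $w$, and no more. Under exact ordering, the fitted step stays stable without commutation on regular meshes. Its stability on every mesh depends on commutation.

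**What is not claimed.** These are worst-case results for linear denoisers. The pair in each divergence statement depends on the noise range, as Theorem 1(c) requires for the exact flow. The exponents $\nu$ are not optimized, and the meshes in Theorem 4 are deliberately irregular. We ran no experiments and do not claim that trained networks exhibit a cascade.

**Scope and outlook.** We have not determined the exact critical $\kappa$ between $1+1/w$ and $(1+1/w)^2$, or the least weight for which Theorem 4(a) holds. Part (b) of that theorem does not cover implicit or multistep solvers, or depths that grow with $w$.

## Appendix A. Deferred proofs

Throughout, $z=x/\sigma$, and $y=(C_c+\sigma^2I)^{-1/2}x=A^{1/2}z$ is the whitened state.

### Proof of Proposition 1

Consider a coordinate with class variance $a$ and marginal variance $b$. Integrating (1) gives

$$\frac{y(\sigma)}{y(\sigma_{\max})}=\left(\frac{(a+\sigma^2)(b+\sigma_{\max}^2)}{(b+\sigma^2)(a+\sigma_{\max}^2)}\right)^{w/2}\le\kappa^{w/2}.$$

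Since $B\le\kappa A$, we have $|\eta_w|\le(1+w)\kappa|y|$. By (2), $|y|\le|z|\le2|\eta_w|$ at $\sigma_{\max}$. This proves the first bound.

For $a\le b$, the fitted factor $(1-A)+rB+r^{1+w}(A-B)$ is positive and at most

$$1-(1-r)A=\frac{a+r\sigma^2}{a+\sigma^2}\le\sqrt{\frac{a+r^2\sigma^2}{a+\sigma^2}}.$$

Hence $|y|$ does not increase, and the second bound follows. ∎

### Proof of Lemma 1

Let $\varepsilon$ be small. All $O(\cdot)$ and $o(1)$ terms below refer to $\varepsilon\to0$. They depend on the fixed data of the lemma, but not on $C_c$, the noise range or the window index.

**Step 1: the pair.** Put $\tau_j=\sigma_{\max}\varepsilon^{2j}$ and $n=\lfloor\Lambda/(2\log(1/\varepsilon))\rfloor$. If $n<2$, take $C_u=C_c$ and use $\mathrm{Amp}\ge1$. Otherwise choose orthonormal eigenvectors $e_1,\dots,e_n$ of $C_c$ with eigenvalues $\ell_j^2$, where

$$\varepsilon\tau_{j-1}/K\le\ell_j\le\varepsilon\tau_{j-1}.$$

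Set $C_u=C_c$ on their orthogonal complement, which plays no further role. On their span, let $L=\mathrm{diag}(\ell_j)$, and let $N$ be the shift with $Ne_{j-1}=e_j$ and $Ne_n=0$. Define

$$C_u^{-1}=s^{-2}L^{-1}(I+\rho N)^\top(I+\rho N)L^{-1}.$$

Since $\|N\|\le1$, this gives (6).

**Step 2: the whitened generator.** Let $J=\rho LNL^{-1}$ and $T=I+J$. Then $\|J\|\le\rho K\varepsilon^2$ and $C_u=s^2T^{-1}L^2T^{-\top}$. With $B_0=\sigma^2(s^2L^2+\sigma^2I)^{-1}$,

$$B=T^\top B_0^{1/2}\big[I+B_0^{1/2}(TT^\top-I)B_0^{1/2}\big]^{-1}B_0^{1/2}T.\tag{7}$$

Write $\hat B=A^{1/2}BA^{-1/2}$ and $\hat J=A^{1/2}JA^{-1/2}$. The only nonzero entries of $\hat J$ are

$$\hat J_{i,i-1}=\rho\sqrt{\frac{1+\sigma^2/\ell_{i-1}^2}{1+\sigma^2/\ell_i^2}}\le\rho.$$

The diagonal matrices $A$ and $B_0$ satisfy $B_0\preceq A\preceq I$. Hence $B_0^{1/2}TA^{-1/2}=B_0^{1/2}A^{-1/2}(I+\hat J)$ has norm at most $1+\rho$. Equation (7) now gives, in operator norm and uniformly in $\sigma$,

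$$\hat B=B_0(I+\hat J)+O(\varepsilon).$$

In whitened variables, the flow (1) is $\sigma\,dy/d\sigma=w(A-\hat B)y$.

**Step 3: one window.** Window $j$ is the interval $[\tau_j,\tau_{j-1}]$. In it, put $u=\sigma/\ell_j$.

- For $i<j$, we have $\sigma/\ell_i\le K\varepsilon$. Row $i$ of both $A$ and $B_0(I+\hat J)$ is $O(\varepsilon)$.
- For $i>j$, we have $\ell_i/\sigma\le\varepsilon$ and $\hat J_{i,i-1}\le\rho(\ell_i/\sigma+\ell_i/\ell_{i-1})=O(\varepsilon)$. Row $i$ of both matrices is $e_i^\top+O(\varepsilon)$.
- In row $j$, the diagonal entries are the $a,b$ of (4), and $\hat J_{j,j-1}=\rho/\sqrt{1+u^2}+O(\varepsilon)$.

These matrices are bidiagonal, so the entrywise estimates also hold in operator norm. Up to $O(\varepsilon)$, we obtain a reduced system. It has $A=B=0$ on coordinates $i<j$, has $A=B=1$ on coordinates $i>j$, and is the cell problem on coordinate $j$, with

$$X=\sqrt{1+u^2}\,y_j,\qquad m=\rho y_{j-1}\quad(m=0\text{ if }j=1).$$

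Use the exact flow in window 1 and below $\tau_n$. In each window $j\ge2$, use the cycle rescaled by $\ell_j$.

The reduced whitened generator has a norm integrable against $du/u$ on $(0,\infty)$, because $a-b$ and $b/\sqrt{1+u^2}$ are integrable. The error in the generator has integral $O(\varepsilon\log(1/\varepsilon))$ over a window. By Gronwall's inequality, the true and reduced flows differ by $o(1)$ in operator norm on any part of a window.

The cycle's steps are fixed polynomials involving finitely many fixed values of $u$. Changing the whitening from one such value $u$ to another $u'$ is a bounded diagonal map. Its entries are $1+O(\varepsilon)$ for $i<j$ and $u/u'+O(\varepsilon)$ for $i>j$. So the steps also agree with the reduced system up to $O(\varepsilon)$. By Definition 1, the reduced steps leave $y_i$ unchanged for $i\ne j$.

The window begins at $u\ge1/\varepsilon$, where $\Phi/\sqrt{1+u^2}=1+o(1)$ and $\chi/\sqrt{1+u^2}=o(1)$. It ends at $u\le K\varepsilon$. Therefore, for $j\ge2$, the map $y\mapsto y^+$ across the window is

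$$y_j^+=\Gamma y_{j-1}+g\,y_j,\qquad y_i^+=y_i\quad(i\ne j),\tag{8}$$

up to $o(1)$ in operator norm. Here $g$ is a constant determined by the cycle. Window 1 sends $e_1$ to $s^{-w}e_1+o(1)$.

**Step 4: reading off the residual.** Because $s>1$, the constant $w$ does not solve the cell equation with $m=1$. Since $\chi\to w$, the function $\chi$ is not eventually constant. Fix $u_*$ above all the cycle's steps with $\chi'(u_*)\ne0$.

We have $(\eta_w)_j=a^{-1/2}\big(((1+w)A-w\hat B)y(\sigma)\big)_j$, which equals $dX/du$ in the reduced system. Thus at $\sigma=u_*\ell_j$,

$$(\eta_w)_j=\rho\chi'(u_*)\,y_{j-1}+\Phi'(u_*)\,y_j+o(1)|y|,\tag{9}$$

where $y$ is the state on entering the window.

**Step 5: an invariant cone.** Let $\Gamma_1=(1+|\Gamma|)/2$ and $R=(\Gamma_1+1)/(\Gamma_1-1)$. Fix $\delta\in(0,1)$ with

$$|g|\delta<|\Gamma|-\Gamma_1,\qquad|\Phi'(u_*)|\delta<\rho|\chi'(u_*)|.$$

Define

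$$\mathcal K_j=\{y:\ |y_{\le j}|\le R|y_j|,\ \ |y_{>j}|\le\delta|y_j|\}.$$

Let $y\in\mathcal K_{j-1}$ with $|y_{j-1}|=1$, so that $|y|\le R+1$. For small enough $\varepsilon$, (8) gives

$$|y_j^+|\ge\Gamma_1,\qquad|y^+_{>j}|\le\delta\Gamma_1,\qquad|y^+_{<j}|\le R+1=(R-1)\Gamma_1.$$

Hence $y^+\in\mathcal K_j$.

Now fix $\varepsilon$ small enough and start from $y=e_1$. The initial residual is at most $\sqrt2(1+w)$. The state lies in $\mathcal K_1$ after the first window. It enters window $n$ in $\mathcal K_{n-1}$, with $|y_{n-1}|\ge\frac12s^{-w}\Gamma_1^{n-2}$. By (9), the residual at $u_*\ell_n$ is at least a constant times $\Gamma_1^n$. The lemma follows with $\nu=\log\Gamma_1/(2\log(1/\varepsilon))$. ∎

### Proof of Theorem 1

**(a)** Put $t=\sigma^2$, $P=(C_c+tI)^{-1}$, $Q=(C_u+tI)^{-1}$ and $H=(1+w)P-wQ$. Then $dx/dt=Hx/2$, and direct expansion gives

$$H^2+\frac{dH}{dt}=w(1+w)(P-Q)^2.$$

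The energy $V=x^\top Hx=z^\top Mz$ therefore satisfies

$$\sigma\frac{dV}{d\sigma}=2w(1+w)|\gamma|^2\ge0,\tag{10}$$

so it does not increase during sampling. Hypothesis 1 gives $B\preceq\kappa A$. For $\kappa\le1+1/w$, it follows that $0\preceq M\preceq(1+w)I$. Using (2),

$$|\eta_w|^2\le(1+w)V\le(1+w)V(\sigma_{\max})\le2(1+w)|\eta_w(x_0,\sigma_{\max})|^2.$$

**(b)** Take the cycle with no steps. Its gain is $\rho\chi_0(s)$, where by (5)

$$\chi_0(s)=\frac w2\,s^{-w}\int_0^\infty(s^2+t)^{w/2-1}(1+t)^{-(1+w)/2}\,dt.$$

We have $\chi_0(1)=w$. Differentiating under the integral gives

$$\chi_0'(1)=-w^2+\tfrac13w(w-2)=-\tfrac23w(w+1).$$

So at $s=1$, the function $(1+1/\chi_0(s))/s$ has value $1+1/w$ and derivative $-\frac13(1+1/w)$.

Choose $s$ slightly above $1$, and then $\rho$ slightly above $1/\chi_0(s)$. Then $\Gamma>1$ and $(1+\rho)/s<1+1/w$, so Lemma 1 applies. The second constant in (6) can be made arbitrarily close to $(1-1/w)^{-2}$, which is less than $e^{3/w}$ for $w\ge2$.

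**(c)** Let $\tilde A=\sigma^2(C_c/\kappa+\sigma^2I)^{-1}$, so that $B\preceq\tilde A$. Write $\lambda=-\log\sigma$. An eigenvalue $\sqrt\kappa\,e^{-2\lambda_i}$ of $C_c$ gives the eigenvalue $f(\lambda-\lambda_i)$ of $E=\tilde A-A$, where

$$f(t)=\frac{\kappa-1}{\kappa+1+2\sqrt\kappa\cosh2t}.\tag{11}$$

A zero eigenvalue of $C_c$ gives zero.

Put $\tilde M=(1+w)\tilde A-wB$ and $\tilde V=z^\top\tilde Mz$. Since $0\preceq E\preceq\tilde A\preceq\tilde M\preceq(1+w)I$,

$$|\tilde Mz|^2\le(1+w)\tilde V,\qquad|Ez|^2\le\|E\|\tilde V.$$

The velocity is $\eta_w=\tilde Mz-(1+w)Ez$. Apply (10) for the pair $(C_c/\kappa,C_u)$ to the first term. This gives

$$\frac{d\tilde V}{d\lambda}\le2(1+w)\langle\tilde Mz,Ez\rangle\le2(1+w)^{3/2}\|E\|^{1/2}\tilde V.$$

Now $\int\|E\|^{1/2}d\lambda\le d\int_{\mathbb R}\sqrt f$, so $\tilde V$ grows by at most $e^{Cd}$. Finally, $|\eta_w|\le2(1+w)\tilde V^{1/2}$ everywhere, and (2) gives $\tilde V\le4(1+w)|\eta_w|^2$ at $\sigma_{\max}$. ∎

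### Proof of Theorem 2

**Upper bound.** The flow is $dx/d\lambda=(w(B-A)-A)x$. Hence

$$\log\|U_w\|\le w\int\omega_1\,d\lambda,\tag{12}$$

where $\omega_1$ is the largest eigenvalue of $B-A$. Since $B-A\preceq E$, we have $\omega_1\le\max_if(\lambda-\lambda_i)$, with zero eigenvalues of $C_c$ contributing $0$.

The function $f$ in (11) is even and strictly decreasing on $[0,\infty)$. Its integral over a set of measure $t$ is therefore at most $\int_{-t/2}^{t/2}f=\Psi(t)$, and $\Psi$ is concave. Partition the noise range according to the maximizing index, into sets of $\lambda$-measure $t_1,\dots,t_d$. Then

$$\int\omega_1\,d\lambda\le\sum_i\Psi(t_i)\le d\,\Psi(\Lambda/d).$$

**Lower bound.** Split the $\lambda$-range into $d$ equal intervals with midpoints $\lambda_i$. For $\delta>0$, take

$$C_c=\mathrm{diag}(\sqrt\kappa\,e^{-2\lambda_i}),\qquad C_u=C_c/\kappa+\delta\mathbf 1\mathbf 1^\top.$$

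By the Sherman–Morrison formula, $B-A=\mathrm{diag}(f_i)-pp^\top$, where $f_i=f(\lambda-\lambda_i)$ and the vector $p$ has no zero entry.

Every eigenvalue $\omega$ of this matrix is simple. If $\omega$ differs from all the $f_i$, its eigenvector is a multiple of $(\mathrm{diag}(f_i)-\omega I)^{-1}p$. If $\omega=f_i$, row $i$ forces the eigenvector to be orthogonal to $p$. It is then supported on the indices $j$ with $f_j=\omega$. There are at most two such indices, so the eigenspace is again one-dimensional.

On the compact noise range there are thus a smooth orthonormal eigenframe and a gap $g_0>0$ below $\omega_1$, both independent of $w$. In this frame,

$$\frac{d\xi}{d\lambda}=\big(w\,\mathrm{diag}(\omega_i)+F\big)\xi,\qquad\|F\|\le C_0,$$

with $C_0$ independent of $w$. Start on the first axis. On the boundary of the cone $|\xi_{>1}|\le|\xi_1|$, the derivative of $\log(|\xi_1|/|\xi_{>1}|)$ is at least $wg_0-4C_0$. So for large $w$ the solution stays in the cone, where $d\log|\xi_1|/d\lambda\ge w\omega_1-2C_0$.

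With (12), this gives $w^{-1}\log\|U_w\|\to\int\omega_1\,d\lambda$. As $\delta\to0$, the integral tends to $\int\max_if_i\,d\lambda=d\,\Psi(\Lambda/d)$. ∎

### Proof of Theorem 3

Consider one step. Primes denote values after the step, and $\Delta$ denotes the increment. Put

$$q=1-r,\quad k=\frac{1-r^2}{r},\quad\theta=1-r^w,\quad\beta=q(1+v)=1-r^{1+w},\quad\mu=\frac{\theta\beta}{2+r}.$$

Then $\theta,\beta\in(0,1)$ and $\mu\le\frac12$. Also $qv=r\theta$ and $kv=(1+r)\theta$.

Let $\eta=\eta_c+v\gamma$, with the same $v$ at both ends of the step. The step is $x'=x-q\sigma\eta$. Define

$$V_c=z^\top Az,\qquad W=z^\top(A-B)z,\qquad V_v=V_c+vW.$$

From $0\preceq B\preceq A\preceq I$ we obtain

$$|\eta_c|^2\le V_c,\qquad|\gamma|^2\le W\le V_c,\qquad|\eta|^2\le(1+v)V_v.\tag{13}$$

The discrete energy is

$$\mathcal L_h=V_v-\frac q2|\eta|^2+\mu\big(W-2\langle\eta,\gamma\rangle+v\beta|\gamma|^2\big).$$

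**Step 1: equivalence with $V_v$.** By (13), the bracket is at least $-|\eta|^2/(1+v\beta)\ge-V_v/\beta$. It is at most $W-2\langle\eta_c,\gamma\rangle\le3V_c$. Hence

$$\frac r6V_v\le\Big(1-\frac\beta2-\frac{\theta}{2+r}\Big)V_v\le\mathcal L_h\le\frac52V_v.\tag{14}$$

**Step 2: consequences of symmetry.** For either covariance $C$, let $p=(C+\sigma^2I)^{-1}x$, and let $\zeta=\sigma p$ be its residual. We have $Cp=x-\sigma^2p$ and $\langle Cp,p'\rangle=\langle p,Cp'\rangle$. These give

$$\Delta\langle x,p\rangle=-q\langle\eta,\zeta+\zeta'/r\rangle+k\langle\zeta,\zeta'\rangle.$$

Substitute $\eta_c=\eta-v\gamma$ and $\eta_u=\eta-(1+v)\gamma$ for $\zeta$, and combine the results:

$$\Delta\Big(V_v-\frac q2|\eta|^2\Big)=-\frac q2|\Delta\eta|^2-\theta(1+r)(1+v)\langle\gamma,\gamma'\rangle,\tag{15}$$

$$\Delta W=q\langle\eta,\Delta\gamma\rangle+k\langle\eta',\gamma\rangle-k(1+2v)\langle\gamma,\gamma'\rangle.\tag{16}$$

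**Step 3: a consequence of the ordering.** The following quantity is nonnegative:

$$\begin{aligned}S&=\langle(C_u-C_c)\Delta p_u,\Delta p_u\rangle+\langle C_c(\Delta p_c-\Delta p_u),\Delta p_c-\Delta p_u\rangle\\&=\langle C_u\Delta p_u-C_c\Delta p_c,\Delta p_u\rangle+\langle C_c\Delta p_c,\Delta p_c-\Delta p_u\rangle.\end{aligned}$$

Insert $\sigma'\Delta p=\zeta'-r\zeta$ and $C\Delta p/\sigma'=(\zeta-q\eta)/r-\zeta'$ to get

$$S=q\langle\eta,\gamma+\gamma'\rangle-k\langle\eta',\gamma\rangle-|\Delta\gamma|^2+\frac{q^2}r\langle\gamma,\gamma'\rangle.$$

Add $(1+r)S/q$ to the right side of (16), and subtract $2\Delta\langle\eta,\gamma\rangle$ from both sides:

$$\Delta\big(W-2\langle\eta,\gamma\rangle\big)\le-2\langle\Delta\eta,(1+r)\gamma+\gamma'\rangle-\frac{1+r}q|\Delta\gamma|^2-2\theta(1+r)\langle\gamma,\gamma'\rangle.\tag{17}$$

**Step 4: the energy does not increase.** Combine (15) and (17). In the resulting bound on $q\Delta\mathcal L_h$, completing the square shows that the terms containing $\Delta\eta$ total at most

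$$2\mu^2|(1+r)\gamma+\gamma'|^2=\frac{\mu^2}2\big[(2+r)^2|\gamma+\gamma'|^2+r^2|\Delta\gamma|^2\big]-\mu^2r(2+r)\,\Delta|\gamma|^2.$$

The last term cancels the contribution $q\mu v\beta\,\Delta|\gamma|^2$ from the definition of $\mathcal L_h$. Use $4\langle\gamma,\gamma'\rangle=|\gamma+\gamma'|^2-|\Delta\gamma|^2$, and put $Z=(1+r)(2+r+2q\theta)$. We obtain

$$\frac{4q}\mu\Delta\mathcal L_h\le\big(2\theta\beta(2+r)-Z\big)|\gamma+\gamma'|^2+\big(2\mu r^2+Z-4(1+r)\big)|\Delta\gamma|^2.$$

Since $\theta\le1$,

$$2\theta(2+r)\le\theta(1+r)(4-r)\le Z\le(1+r)(4-r).$$

So the first coefficient is nonpositive, and the second is at most $r(2\mu r-1-r)\le0$. Thus $\Delta\mathcal L_h\le0$.

**Step 5: conclusion.** On a uniform mesh, (14) shows that $V_v$ never exceeds $15e^h$ times its initial value. That value is at most $V_w\le2|\eta_w|^2$ at $\sigma_{\max}$, by (2). Also $W\le V_c$ gives

$$|\eta_w|^2\le(1+w)V_w\le\frac{(1+w)^2}{1+v}V_v.$$

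This proves the first bound.

For a general mesh, write $\mathcal L_h$ as a linear combination of $V_c$, $W$, $|\eta_c|^2$, $\langle\eta_c,\gamma\rangle$ and $|\gamma|^2$. Each is at most $V_c$ in absolute value. The coefficients are Lipschitz in $h\in[0,\bar h]$, because $v$ extends smoothly to $h=0$. By (14), at any fixed state and noise level,

$$\mathcal L_{h'}\le(1+C|h'-h|)\,\mathcal L_h.$$

Multiplying these factors along the mesh proves the second bound. ∎

### Proof of Theorem 4

Take $\rho=s-1$, so that (6) gives $C_c\preceq C_u$. It suffices to find $s>1$ and a cycle of the solver's steps with $|\Gamma|>1$.

Indeed, apply Lemma 1 to the geometric spectrum of Section 2. Split the exact-flow segments at the point where the residual is large, and replace each segment by a fine uniform mesh. The pair is fixed and the solver converges, so sufficiently fine meshes preserve the lower bound up to a factor of two. There are $O(1+\Lambda)$ segments and cycle steps. Hence the step sizes are bounded and $\mathrm{TV}=O(1+\Lambda)$.

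**(a)** Suppose first that $\theta(r)\notin[0,2]$ for some $r$. Take the scalar pair $C_c=0$ and $C_u\gg\sigma_{\max}^2$, and repeat the step of ratio $r$. Each step multiplies $z$ by a number arbitrarily close to $1-\theta(r)$, and $1\le M\le1+w$. This gives power-law divergence, as in [1, Theorem 1].

Now assume $0\le\theta(r)\le2$ for all $r$. In the cell problem with $m=1$, the step (3) is

$$X'=\big[1-(1-r)a-r\theta(a-b)\big]X+r\theta b.\tag{18}$$

Use the cycle with the two steps $2s\to1\to1/s$, and let $s\to\infty$.

Substitute $t=s/\tau$ in (5). Because $\Phi(t)/\sqrt{1+t^2}$ is increasing, $\Phi(2s)/\Phi(s/\tau)\le\sqrt5\,\tau$ for $\tau\le\frac12$. Dominated convergence gives

$$\chi(2s)\to\chi_\infty=2w\,(5/4)^{-w/2}\int_0^{1/2}(1+\tau^2)^{w/2-1}d\tau.$$

Since $(5/4)^{w/2}=1+w\int_0^{1/2}\tau(1+\tau^2)^{w/2-1}d\tau$, the inequality $\chi_\infty>4$ is equivalent to

$$w\int_0^{1/2}\big(\tfrac12-\tau\big)(1+\tau^2)^{w/2-1}d\tau>1.$$

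For $w\ge8$, the left side exceeds $w/8\ge1$. So $\chi_\infty>4$.

The first step has $r=1/(2s)$, $a=1-O(s^{-2})$ and $b=4/5$. By (18), uniformly in $\theta\in[0,2]$,

$$2sX(1)=\Big(1-\frac\theta5\Big)\chi_\infty+\frac{4\theta}5+o(1)\ge4+\frac35(\chi_\infty-4)+o(1).$$

The second step has $r=1/s$ and $a=1/2$. It multiplies $X$ by $\frac12+o(1)$ and adds a nonnegative term. The final flow from $1/s$ to $0$ multiplies $X$ by $\Phi(0)/\Phi(1/s)=1+o(1)$ and also adds a nonnegative term. Therefore

$$\Gamma=(s-1)X(0)\ge1+\frac3{20}(\chi_\infty-4)+o(1),$$

which exceeds $1$ for large $s$.

**(b)** When $C_c=C_u=1$, the exact factor from $u=3$ to any lower level exceeds $1/\sqrt{10}>0.31$. By properties 1 and 3, there is a mesh $3=u_0>\dots>u_{n_0}$, independent of $w$, on which the solver's factor exceeds $0.3$, even after one further step of any length. For large $w$, use the cycle consisting of this mesh and a last step to $u=1/w$.

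Write $\zeta=s^2$. With $m=1$, these steps send $X$ to $\mathcal G_w(\zeta)X+\mathcal F_w(\zeta)$. Property 2 gives $|\mathcal G_w(\zeta)|\le1$ for $\zeta\ge1$, and the choice of mesh gives $\mathcal G_w(1)>0.3$. Define

$$R_w(\zeta)=10\,\mathcal G_w(\zeta)+(\zeta-1)\mathcal F_w(\zeta),\qquad\text{so that }R_w(1)>3.$$

By (4) and Definition 1, there is a number $D$, independent of $w$, such that

$$R_w(\zeta)=\frac{P_w(\zeta)}{\prod_{i=1}^D\big(1+t_{i,w}(\zeta-1)\big)},\qquad t_{i,w}\in[0,1],\quad\deg P_w\le D+1.\tag{19}$$

Suppose that, along a sequence $w\to\infty$, we have $|\Gamma|\le1$ for every $s>1$. Fix $s>1$. The function $\psi(t)=\frac12\log\frac{1+t^2}{s^2+t^2}$ is strictly increasing. Laplace's method at the endpoint gives

$$\chi(3)=w\int_3^\infty\frac{t}{s^2+t^2}\sqrt{\frac{10}{1+t^2}}\;e^{-w(\psi(t)-\psi(3))}\,dt\ \longrightarrow\ \frac{3}{(s^2+9)\psi'(3)}=\frac{10}{\zeta-1}.$$

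The final flow from $1/w$ to $0$ has the form $X\mapsto(1+O(1/w))X+O(1/w)$. Since $|\mathcal G_w|\le1$, the bound $(s-1)|X(0)|\le1$ implies

$$\limsup_w|R_w(\zeta)|\le\frac{\zeta-1}{s-1}=\sqrt\zeta+1\qquad\text{for every }\zeta>1.$$

Applying this at $D+2$ distinct points shows that the coefficients of $P_w$ are bounded. The denominators in (19) are at least $1$ on $[1,2]$. A subsequence of $R_w$ therefore converges uniformly on $[1,2]$ to a continuous function $R_\infty$. It satisfies $R_\infty(1)\ge3$ and $|R_\infty(\zeta)|\le\sqrt\zeta+1$ for $\zeta>1$, which is impossible as $\zeta\downarrow1$.

Hence, for every sufficiently large $w$, some $s>1$ gives $|\Gamma|>1$. ∎
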